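# Stability of the shape functions and the convex transform order

Claude

*Autonomous unpublished manuscript*

## Abstract

The right shape function of Arriaza et al. (Metrika 82:99–124, 2019) determines a distribution up to location and scale. This paper asks what it determines when it is known only approximately. Let $Y$ have a density $g$ that is positive on an interval, vanishes elsewhere and satisfies $\int(1+|x|)g^2<\infty$. We prove that the weak limits of laws whose right shape functions converge to that of $Y$ are exactly the nondecreasing convex transforms of $Y$. The characterization is thus unstable at every such $Y$, and van Zwet's order describes the instability completely. For $s$-Hölder densities on $[0,1]$, $0<s\le1$, bounded away from zero, stability is recovered, with sharp exponent $\min\{2s/(s+1),(s+1)/(s+2)\}$ in Kolmogorov distance. Finally, the uniformity test of Jiménez-Gamero and Pardo-Fernández (2023), with their kernel and bandwidths, has power tending to zero against certain alternatives that converge to a fixed non-uniform law. For alternatives bounded above and below, and continuously differentiable limit densities satisfying a slope condition, we find the exact threshold for this phenomenon.

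**Keywords** Shape functions · Convex transform order · Weak convergence · Goodness-of-fit

## 1 Introduction

The shape functions of Arriaza et al. (2019) describe what remains of a distribution once location and scale are removed. Let $X$ have density $f$, distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Its left and right shape functions are

$$L_X(u)=\mathbb E[\{X-Q(u)\}^-f(X)],\qquad R_X(u)=\mathbb E[\{X-Q(u)\}^+f(X)],\qquad u\in(0,1),$$

where $x^\pm=\max\{0,\pm x\}$. Each characterizes the location-scale family of $X$, and each is monotone in the convex transform order of van Zwet (1964).

Jiménez-Gamero and Pardo-Fernández (2023) studied a plug-in estimator of $R_X$. They proposed to test fit to the family of a given $Y$ by comparing this estimator with $R_Y$, and they noted that using a single shape function requires conditions on only one tail. Data, however, can only indicate that $R_X$ is close to $R_Y$. *Does it then follow that $X$ is close to the family of $Y$? If not, what does follow?*

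An example answers the first question. The standard exponential law has right shape function $(1-u)^2/4$. Let $X_k$ be a standard exponential variable $E$ conditioned on $\lfloor kE\rfloor$ being even. Then $X_k$ converges in law to $E$. Its density satisfies $f_k^2(x)=\{2+o(1)\}e^{-x}f_k(x)$, so

$$R_{X_k}(u)\to 2R_E(u)=(1-u)^2/2 .$$

The limit is the right shape function of the *uniform* law. Our main result says that this happens precisely because the exponential law is a convex transform of the uniform law.

We know of no earlier study of this question. Continuity theorems are available for some other characterizing functions, such as the variance function of an exponential family (Mora 1990) and the slope function of a hazard location family (Jørgensen et al. 2010). It is classical that fast oscillations increase $\int f^2$ while hardly changing $F$. This fact underlies the lower bounds of Bickel and Ritov (1988) and the one-sided inference of Donoho (1988). The convex transform order without regularity conditions is examined by Eberl and Klar (2019). As for testing, Janssen (2000) shows that every test has little power in most local directions, and Ermakov (2020) characterizes uniform consistency of several classical tests against alternatives approaching the null hypothesis. The alternatives found here stay at a fixed Kolmogorov distance from it.

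Section 2 identifies all possible weak limits. Section 3 gives the rate at which smoothness restores stability, and Sect. 4 deals with the uniformity test. Section 5 concludes, and Sect. 6 contains the proofs.

The following notation is used. The class $\mathcal D$ consists of the random variables with a density satisfying $\int(1+|x|)f^2(x)dx<\infty$. It contains every variable with bounded density and finite mean. The subclass $\mathcal D_+$ consists of those whose density is positive almost everywhere on an open interval $I_X$ and zero outside it. For $M>1$, $\mathcal C(M)$ is the set of densities on $[0,1]$ with $1/M\le f\le M$. We write $\bar F=1-F$, $\sigma(f)$ for the standard deviation, $\|\cdot\|$ for the norm of $L^2(0,1)$, $\|\cdot\|_\infty$ for the supremum norm and $\xrightarrow{\mathcal L}$ for convergence in law.

## 2 Weak limits

For $Y\in\mathcal D_+$ and an arbitrary random variable $X$, write $Y\le_cX$ if $X$ has the law of $\phi(Y)$ for some nondecreasing convex function $\phi:I_Y\to\mathbb R$. This is van Zwet's order.

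**Theorem 1** *Let $Y\in\mathcal D_+$ and let $X$ be any real random variable. The following are equivalent.*

*(i) There are $X_k\in\mathcal D$ with $X_k\xrightarrow{\mathcal L}X$ and $R_{X_k}(u)\to R_Y(u)$ for each $u\in(0,1)$.*

*(ii) $Y\le_cX$.*

*(iii) There are $X_k\in\mathcal D_+$ with $X_k\xrightarrow{\mathcal L}X$ and $\|R_{X_k}-R_Y\|_\infty\to0$.*

If $Y$ is uniform, the possible limits are the laws with a nonincreasing density on a half-line. If $Y$ is exponential, they are the laws with decreasing failure rate. In both cases an atom at the left endpoint is allowed. By reflection, the theorem holds for the left shape function with concave transforms in place of convex ones.

Thus a narrow band around $R_Y$ bounds the skewness of a law from below, but does not bound it from above. In fact, no weakly continuous summary of shape, such as Bowley's coefficient, can be read continuously from $R$.

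**Corollary 1** *Let $\Gamma$ be a real functional of the laws in $\mathcal D_+$. If $\Gamma$ is continuous under convergence in law, and also under uniform convergence of right shape functions, then $\Gamma$ is constant.*

The two shape functions together behave differently. Call $X\in\mathcal D$ *standardized* if $\int f^2=1$ and $\int xf^2(x)dx=0$. This can always be arranged by a change of location and scale.

**Proposition 1** *Let $X_k,Y\in\mathcal D$ be standardized. If $R_{X_k}\to R_Y$ and $L_{X_k}\to L_Y$ pointwise, then the density of $X_k$ converges to that of $Y$ in $L^2(\mathbb R)$ and in $L^1(\mathbb R)$.*

## 3 Rates under smoothness

The sequences behind Theorem 1 oscillate, so a smoothness bound should exclude them. For $0<s\le1$, let $\mathcal H_s(M)$ be the set of $f\in\mathcal C(M)$ with $|f(x)-f(y)|\le M|x-y|^s$ on $[0,1]$. Define

$$\Omega_s(\varepsilon)=\sup\left\{\|F_X-F_Y\|_\infty:\ f_X,f_Y\in\mathcal H_s(M),\ \|R_X-R_Y\|_\infty\le\varepsilon\right\}.$$

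**Theorem 2** *Let $0<s\le1$ and $M>1$. There are $c,C>0$, depending only on $s$ and $M$, such that for all small $\varepsilon$,*

$$c\,\varepsilon^{\gamma}\le\Omega_s(\varepsilon)\le C\varepsilon^{\gamma},\qquad \gamma=\min\left\{\frac{2s}{s+1},\ \frac{s+1}{s+2}\right\}.$$

*The lower bound holds with $Y$ uniform, even if $\|F_X-F_Y\|_\infty$ is replaced by the Kolmogorov distance from $F_X$ to the family of all uniform laws.*

The two exponents cross at $s=\sqrt2-1$. Below this value the worst case is an oscillation in the body of the distribution, as in Theorem 1. Above it, the worst case is a single bump near the right endpoint, where $R$ is small.

## 4 Consequences for testing goodness-of-fit

### 4.1 The test

Let $Z_1,\dots,Z_n$ be a random sample with empirical quantile function $\hat Q_n$ and sample standard deviation $\hat\sigma$. Put $K_h=K(\cdot/h)/h$. The estimator of Jiménez-Gamero and Pardo-Fernández (2023) is

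$$\hat R_n(u)=\frac1{n^2}\sum_{i,j=1}^n\{Z_i-\hat Q_n(u)\}^+K_{\hat h}(Z_i-Z_j).$$

Let $H_0$ be the hypothesis that the sample is uniform on some interval. Their test rejects $H_0$ when

$$T_n=n\|\hat R_n-R_0\|^2\ge t_{n,\alpha},\qquad R_0(u)=(1-u)^2/2,$$

where $t_{n,\alpha}$ is the exact upper $\alpha$ quantile of $T_n$ under $H_0$ and $\alpha\in(0,1)$ is fixed.

**Assumption 1** $K(y)=\frac34(1-y^2)^+$ and $\hat h=\hat\sigma b_n$, where $b_n\to0$ and $nb_n^2\to\infty$.

This covers all the choices in their simulations, namely $b_n=\sqrt5\,n^{-\tau}$ with $0.26\le\tau\le0.49$.

### 4.2 The detection threshold

The Fourier transform $\hat K(\omega)=\int K(y)\cos(\omega y)dy$ satisfies $\omega^2\hat K(\omega)=3(\omega^{-1}\sin\omega-\cos\omega)$. Set

$$\kappa_\pm=\max_{\omega>0}\{\pm\omega^2\hat K(\omega)\}.$$

Both maxima are attained, because $\pm\omega^2\hat K(\omega)$ takes values above 3 and has upper limit 3 at infinity. Numerically, $\kappa_+\approx3.189$ is attained at $\omega_+\approx2.744$, and $\kappa_-\approx3.040$ at $\omega_-\approx6.117$. For $f\in\mathcal C(M)$ define

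$$J(f)=\int_0^1\bar F^3f\left\{\frac{(f')^-}{\kappa_+}+\frac{(f')^+}{\kappa_-}\right\}dx,\qquad \Lambda(f)=1024\,\sigma^2(f)J(f),$$

with $J(f)=\infty$ if $f$ has no locally Lipschitz version on $(0,1)$.

**Theorem 3** *Suppose that Assumption 1 holds.*

*(i) Under $H_0$, $T_n/(nb_n^2)\to1/1024$ in probability.*

*(ii) Let $f_n,f\in\mathcal C(M)$ with $\|F_n-F\|_\infty\to0$. If $\Lambda(f)>1$, then the power of the test against $f_n$ tends to 1.*

*(iii) Let $f$ be a positive, continuously differentiable density on $[0,1]$ such that*

$$-\tfrac12\hat K(\omega_+)<\frac{\bar Ff'}{f^2}<\tfrac12|\hat K(\omega_-)|\quad\text{on }[0,1].\tag{1}$$

*If $\Lambda(f)<1$, then there are $M>1$ and densities $f_n\in\mathcal C(M)\cap C^\infty[0,1]$, with $\|F_n-F\|_\infty\to0$, against which the power tends to 0.*

The bounds in (1) are about $-0.212$ and $0.041$.

As an illustration, take $f(x)=1+\theta(1/2-x)$ with $0<\theta<2$. Then $J(f)=\theta/(4\kappa_+)$ and

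$$\Lambda(f)=\frac{64}{3\kappa_+}\,\theta\left(1-\frac{\theta^2}{12}\right),$$

which is increasing in $\theta$ and equals 1 at $\theta^*\approx0.150$. For $\theta<\theta^*$, condition (1) holds because $\theta/(1-\theta/2)^2<0.18$. Hence every decreasing linear density with $\theta<\theta^*$ is the weak limit of alternatives that the test misses with probability tending to one. When $\theta>\theta^*$, every sequence in $\mathcal C(M)$ with that limit is detected.

**Remark 1** Part (i) shows that $T_n$ diverges under $H_0$. The cause is a bias of the order of the bandwidth, produced by the jump of the density at its right endpoint; see (9) below. Corollary 2 of Jiménez-Gamero and Pardo-Fernández (2023) therefore needs a further hypothesis, one that excludes the uniform law. The negative biases and low coverages in their Tables 1 and 2 for $\tau=0.35$ agree with this. The level of their test is unaffected, since it uses exact null quantiles.

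### 4.3 Two modifications

Part (iii) comes from two causes acting together: the instability of $R$, and the inflation of the critical value by the bias. Removing either is enough. Let $\hat L_n$ be defined as $\hat R_n$ with negative parts in place of positive parts. Put $L_0(u)=u^2/2$, $R_{0,n}(u)=\frac12(1-u-\sqrt3\,b_n/32)^2$ and

$$T_n'=T_n+n\|\hat L_n-L_0\|^2,\qquad T_n''=n\|\hat R_n-R_{0,n}\|^2 .$$

**Proposition 2** *Suppose that Assumption 1 holds. Let $f_n,f\in\mathcal C(M)$ with $\|F_n-F\|_\infty\to0$ and $f$ not uniform. Then the tests based on $T_n'$ and $T_n''$, with exact null quantiles, have power tending to 1 against $f_n$.*

## 5 Conclusions and further research

Known exactly, the right shape function identifies a location-scale family. Known to any positive accuracy, it leaves open every convex transform of that family, and in the limit nothing else. This favours using both shape functions in inference, even though either one determines the other.

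Theorem 3 is asymptotic, and its small constant suggests that the effect needs large samples to become visible. Condition (1) keeps the oscillating densities in our construction positive. When it fails and $\Lambda(f)<1$, we have not determined whether undetected sequences exist. The case $\Lambda(f)=1$ is also left open.

## 6 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. For $X\in\mathcal D$ put $m(x)=\int_x^\infty f^2$ and $\mu_X=m\circ Q$. The function $\mu_X$ is positive and nonincreasing, and $R_X(u)=\int_{Q(u)}^\infty m$. If $X\in\mathcal D_+$, then $Q$ is locally absolutely continuous, $Q'=1/f(Q)$ and $\mu_X(u)=\int_u^1f(Q(t))dt$. Hence, almost everywhere,

$$r_X:=-R_X'=\mu_XQ',\qquad(\log\mu_X)'=-1/r_X.\tag{2}$$

In particular, $r_X$ and $1/r_X$ are locally integrable on $(0,1)$.

**Lemma 1** *Let $Y\in\mathcal D_+$ and $c_0>0$. Let $\lambda$ be a positive measurable function on $(0,1)$, bounded away from $0$ and $\infty$, and equal to 1 outside a compact set. Let $Q$ be a primitive of $c_0\lambda\rho_\lambda Q_Y'$, where*

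$$\rho_\lambda(u)=\exp\int_0^u\frac{1/\lambda-1}{r_Y}.$$

*Then $Q$ is the quantile function of some $X\in\mathcal D_+$, and $r_X=\lambda r_Y$.*

**Proof** The function $Q$ is locally absolutely continuous with $Q'>0$ almost everywhere. Its inverse is therefore an absolutely continuous distribution function, with $f(Q)=1/Q'$ and $f>0$ almost everywhere on the range of $Q$. The ratio $Q'/Q_Y'$ is bounded above and below, so $\int(1+|x|)f^2=\int_0^1(1+|Q|)/Q'<\infty$. By (2), the function $\mu_Y/(c_0\rho_\lambda)$ has derivative $-\mu_Y/(c_0\rho_\lambda\lambda r_Y)=-1/Q'$. It vanishes at 1, so it equals $\mu_X$. Thus $r_X=\mu_XQ'=\lambda r_Y$. □

**Proof of Theorem 1** Clearly (iii) implies (i).

*(i) implies (ii).* Attach the index $k$ to the quantities of $X_k$, and let $0<t<u<1$. Since $u-t=\int_{Q_k(t)}^{Q_k(u)}f_k$, the Cauchy–Schwarz inequality gives

$$(u-t)^2\le\int_{Q_k(t)}^{Q_k(u)}\frac{f_k^2}{m_k}\ \int_{Q_k(t)}^{Q_k(u)}m_k=\{R_k(t)-R_k(u)\}\log\frac{\mu_k(t)}{\mu_k(u)}.$$

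Divide $[t,u]$ into $2^j$ equal cells, apply this inequality to each cell, add the logarithms and let $k\to\infty$. We obtain

$$\liminf_k\log\frac{\mu_k(t)}{\mu_k(u)}\ge\int_t^u\frac1{r^{(j)}},$$

where $r^{(j)}$ equals, on each cell, the average of $r_Y$ over that cell. As $j\to\infty$, $r^{(j)}\to r_Y$ almost everywhere. Fatou's lemma and (2) yield

$$\liminf_k\frac{\mu_k(t)}{\mu_k(u)}\ge\frac{\mu_Y(t)}{\mu_Y(u)}.\tag{3}$$

Let $w_k=1/\mu_k$. Since $m_k$ is nonincreasing,

$$w_k(t)\{R_k(t)-R_k(u)\}\le Q_k(u)-Q_k(t)\le w_k(u)\{R_k(t)-R_k(u)\}.\tag{4}$$

By tightness the $Q_k$ are locally uniformly bounded, and $R_Y$ is strictly decreasing. The first inequality in (4) then shows that the nondecreasing functions $w_k$ are locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a finite nondecreasing function $w\ge0$. By (3), $\rho=w\mu_Y$ is also nondecreasing.

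Let $k\to\infty$ in (4) at continuity points of $Q_X$, and sum over partitions made of such points. The resulting lower and upper sums have a common limit as the mesh tends to zero, because $R_Y$ is continuous and $w$ is monotone. Hence

$$Q_X(u)-Q_X(t)=\int_t^uw\,r_Y=\int_t^u\rho\,Q_Y'.\tag{5}$$

By monotonicity, (5) extends to all $t$ and $u$. So $Q_X=\phi\circ Q_Y$, where $\phi$ is a primitive of the nonnegative nondecreasing function $\rho\circ F_Y$.

*(ii) implies (iii).* Now (5) holds with $\rho=\phi_+'\circ Q_Y$, which is nonnegative and nondecreasing. Suppose first that

$$\rho(u)=c_0\exp\int_0^u\frac{\theta}{r_Y},\tag{6}$$

where $c_0>0$ and $\theta\ge0$ is continuous with compact support in $(0,1)$. Put

$$a=\sqrt{\theta/(1+\theta)},\qquad e_k(u)=(-1)^{\lfloor ku\rfloor},\qquad\lambda_k=1+ae_k .$$

Then $1/\lambda_k=(1+\theta)(1-ae_k)$. Let $X_k$ be given by Lemma 1 with $\lambda=\lambda_k$ and $Q_k(1/2)=Q_X(1/2)$.

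For every integrable $\varphi$, $\int_0^u\varphi e_k\to0$ uniformly in $u$. We use this three times. With $\varphi=ar_Y$, it gives $R_k(u)-R_Y(u)=\int_u^1ar_Ye_k\to0$ uniformly. With $\varphi=(1+\theta)a/r_Y$, it gives $c_0\rho_{\lambda_k}\to\rho$ uniformly. With $\varphi=a\rho Q_Y'$, it then gives $Q_k\to Q_X$ pointwise. This proves (iii) under (6).

For general $\rho$, note that $\tau=-\log\mu_Y$ is an increasing homeomorphism of $(0,1)$ onto an open interval, with $\tau'=1/r_Y$. Extend the restriction of $\rho$ to $[1/j,1-1/j]$ by constants, add $1/j$, and mollify the logarithm as a function of $\tau$. This produces functions $\rho_j$ of the form (6) that converge to $\rho$ at its continuity points and are locally uniformly bounded. By (5) and dominated convergence, the corresponding laws, with the same median as $X$, converge to the law of $X$. Each satisfies (iii). A diagonal choice in the Lévy metric finishes the proof. □

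**Proof of Corollary 1** By Theorem 1, $\Gamma(X)=\Gamma(Y)$ whenever $X,Y\in\mathcal D_+$ and $Y\le_cX$. Let $U$ be uniform on $(0,1)$, and let $Q_Y\in C^2[0,1]$ with $Q_Y'>0$. For large $t$, the function $e^{tu}/Q_Y'(u)$ is increasing, so $Y\le_ce^{tU}$. Also $U\le_ce^{tU}$, and hence $\Gamma(Y)=\Gamma(U)$. The laws of such $Y$ are weakly dense. □

**Proof of Proposition 1** For a standardized variable,

$$L_X(u)-R_X(u)=\int\{Q(u)-x\}f^2(x)dx=Q(u).$$

Hence $X_k\xrightarrow{\mathcal L}Y$. All the densities have norm 1 in $L^2(\mathbb R)$, so they converge weakly, and therefore strongly, in that space. Convergence in $L^1(\mathbb R)$ follows from Scheffé's lemma. □

**Proof of Theorem 2** Write $v=1-u$ throughout.

*Upper bound.* Call a function on $[0,1]$ *regular* if its supremum norm and its $s$-Hölder constant are bounded in terms of $s$ and $M$. The functions $p=f_X\circ Q_X$ and $\mu_X/v=\int_0^1p(1-tv)dt$ are regular and take values in $[1/M,M]$. Hence $Q_X'$, $v/\mu_X$, $\lambda_X=r_X/v$ and $1/\lambda_X$ are regular. The same holds for $Y$. The function $\eta=\lambda_X-\lambda_Y$ is regular and satisfies

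$$\Big|\int_Iv\eta\,du\Big|\le2\varepsilon\quad\text{for every interval }I.$$

Put $v_0=\varepsilon^{1/(s+2)}$ and $\ell(v)=(\varepsilon/v)^{1/(s+1)}$, so that $\ell(v)\le v$ for $v\ge v_0$. For such $v$, the mean value theorem gives a point of $[u,u+\ell(v)/2]$ at which $|\eta|\le8\ell(v)^s$. Therefore $|\eta(u)|\le C\ell(v)^s$.

We claim that, for regular $\varphi$, $j\in\{0,1\}$, $w\ge v_0$ and any interval $I\subset\{u:w\le v\le2w\}$,

$$\Big|\int_I\varphi\,\eta\,v^{-j}du\Big|\le Cw^{1-j}\mathcal E(w),\qquad\mathcal E(w)=\frac{\varepsilon}{w^2}+\Big(\frac\varepsilon w\Big)^{2s/(s+1)}.\tag{7}$$

The argument is in the manner of Young (1936). Let $z=\varphi v^{-j-1}$ and $\ell=\ell(w)$. Cut $I$ into at most $2w/\ell$ pieces of length at most $\ell$, and let $z^*$ be the step function given by the values of $z$ at their left endpoints. The oscillation of $z$ on each piece is at most $Cw^{-j-1}(\ell^s+\ell/w)$, and $|v\eta|\le Cw\ell^s$ on $I$. Thus

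$$\Big|\int_I(z-z^*)v\eta\Big|\le Cw^{-j}(w\ell^{2s}+\ell^{s+1}).$$

Summation by parts gives $|\int_Iz^*v\eta|\le C\varepsilon w^{-j-1}(1+w\ell^{s-1})$. Since $\varepsilon=w\ell^{s+1}$, these two bounds prove (7).

Let $\rho=\mu_Y/\mu_X\in[M^{-2},M^2]$. By (2), $(\log\rho)'=-\eta/(v\lambda_X\lambda_Y)$. Summing (7) with $j=1$ over $w=v,2v,4v,\dots$ gives $|\rho(u)-\rho(0)|\le C\mathcal E(v)$ for $v\ge v_0$. Again by (2),

$$Q_X'-\rho(0)Q_Y'=\frac v{\mu_X}\,\eta+\{\rho-\rho(0)\}Q_Y'.\tag{8}$$

Apply (7) with $j=0$ to the first term. For $u\le1-v_0$, the integral of (8) over $[0,u]$ is then bounded in absolute value by

$$C\sum_{i\ge0:\ 2^iv_0\le1}2^iv_0\,\mathcal E(2^iv_0)\le C\left\{\varepsilon/v_0+\varepsilon^{2s/(s+1)}\right\}\le C\varepsilon^\gamma .$$

When $s=1$ the sum contains a term of order $\varepsilon\log(1/\varepsilon)$, which is absorbed in $\varepsilon/v_0$.

The left side of (8) is regular, and it is $O(v_0^s)$ at $v=v_0$. So the range $v\le v_0$ contributes at most $Cv_0^{s+1}=C\varepsilon/v_0$. We conclude that $\|Q_X-\rho(0)Q_Y\|_\infty\le C\varepsilon^\gamma$. Taking $u=1$ gives $|1-\rho(0)|\le C\varepsilon^\gamma$. Hence $\|F_X-F_Y\|_\infty\le M\|Q_X-Q_Y\|_\infty\le C\varepsilon^\gamma$.

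*Lower bound.* Apply Lemma 1 with $Y$ uniform and $\lambda=1+\eta$, choosing the constants so that $Q(0)=0$ and $Q(1)=1$. Then

$$Q'(u)=c_0\{1+\eta(u)\}\exp\left\{-\int_0^u\frac{\eta}{(1+\eta)v}\right\},\qquad R_X(u)-R_Y(u)=\int_u^1v\eta .$$

Fix a nonnegative, nonzero $\chi\in C_c^\infty(1/2,3/4)$ and a small $\delta>0$. We consider two choices of $\eta$, with $w\to0$.

(a) Let $\eta=\delta w^s\chi(v/w)$. Then $\|R_X-R_Y\|_\infty\le Cw^{s+2}$. The function $Q'$ is constant on $\{v\ge w\}$ and on $\{v\le w/2\}$, and its two values differ by at least $cw^s$. So the increments of $Q$ over two intervals of length $w/2$ differ by at least $cw^{s+1}$.

(b) Let $\eta=\delta w^s\chi(u)\sin(u/w)$. Integration by parts gives $\|R_X-R_Y\|_\infty\le Cw^{s+1}$ and $\int_0^1\eta/v=O(w^3)$. Therefore

$$-\int_0^1\frac{\eta}{(1+\eta)v}=\int_0^1\frac{\eta^2}{(1+\eta)v}+O(w^3)\ge cw^{2s}.$$

So the increments of $Q$ over $[0,1/4]$ and $[3/4,1]$ differ by at least $cw^{2s}$.

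In both cases $Q'\to1$ uniformly, and the $s$-Hölder constant of $Q'$ is $O(\delta)$. Thus $f_X\in\mathcal H_s(M)$ when $\delta$ and $w$ are small.

Let $G$ be the uniform distribution function on $(a,a+d)$, and suppose that $\tau=\|F_X-G\|_\infty\le1/8$. From $|G(Q(u))-u|\le\tau$ we get $|Q(u)-a-du|\le d\tau$ on $(\tau,1-\tau)$. This forces $d\le2$, and since $Q$ is Lipschitz, $|Q(u)-a-du|\le C\tau$ on $[0,1]$. Increments of $Q$ over intervals of equal length therefore differ by at most $C\tau$. Taking $w=c\varepsilon^{1/(s+2)}$ in (a) and $w=c\varepsilon^{1/(s+1)}$ in (b) gives the two exponents. □

We turn to the test, and suppose from now on that Assumption 1 holds. Densities are extended by zero outside $[0,1]$. For $f_n\in\mathcal C(M)$ and a deterministic bandwidth $h=h_n\to0$, define

$$\pi_n(x)=\int(t-x)^+f_n(t)(K_h*f_n)(t)\,dt,\qquad D_n(\delta)^2=\int_0^1\left\{\pi_n-\tfrac12(\bar F_n-\delta)^2\right\}^2f_n\,dx .$$

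Note that $D_n(0)=\|\pi_n\circ Q_n-R_0\|$. Lemma 2 reduces the problem to a deterministic one. Lemmas 3 and 4 then bound $D_n$ from below and above, following the usual scheme of $\Gamma$-convergence (Braides 2002). The use of localization and Plancherel's identity to control quadratic functions of an oscillating sequence goes back to Tartar (1979).

**Lemma 2** *Let the sample have density $f_n\in\mathcal C(M)$, and let $h=\sigma(f_n)b_n\{1+o(b_n)\}$. Then $\|\hat R_n-\pi_n\circ Q_n\|=o_P(b_n)$.*

**Proof** Let $\hat\pi(x;h)=n^{-2}\sum_{i,j}(Z_i-x)^+K_h(Z_i-Z_j)$, so that $\hat R_n=\hat\pi(\hat Q_n;\hat h)$. The variable

$$N=\frac1{n^2h}\sum_{i,j}\mathbf 1\{|Z_i-Z_j|\le2h\}$$

has bounded mean. Since $\hat\sigma/\sigma(f_n)=1+O_P(n^{-1/2})$, we have $\hat h/h=1+o_P(b_n)$. When $1/2\le\hat h/h\le2$,

$$|K_{\hat h}(y)-K_h(y)|\le C|\hat h/h-1|\,h^{-1}\mathbf 1\{|y|\le2h\}.$$

So replacing $\hat h$ by $h$ changes $\hat R_n$ by at most $CN|\hat h/h-1|=o_P(b_n)$. Next, $\hat\pi(\cdot;h)$ is $N$-Lipschitz, and $\|\hat Q_n-Q_n\|_\infty=O_P(n^{-1/2})$ because $f_n\ge1/M$. So $\hat Q_n$ may be replaced by $Q_n$.

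For fixed $x\in[0,1]$, the diagonal terms of $\hat\pi(x;h)$ add up to at most $1/(nh)$. The rest is $(1-1/n)$ times a U-statistic with mean $\pi_n(x)\le M$. Its symmetrized kernel has conditional means at most $M$ and second moment at most $M/h$. By Hoeffding's variance formula, uniformly in $x$,

$$\mathbb E\{\hat\pi(x;h)-\pi_n(x)\}^2\le C\{n^{-1}+(nh)^{-2}\}=o(b_n^2).$$

Put $x=Q_n(u)$ and integrate over $u$. □

**Lemma 3** *Let $f_n,f\in\mathcal C(M)$, $\|F_n-F\|_\infty\to0$ and $\delta_n=O(h)$. Then $\liminf D_n(\delta_n)^2/h^2\ge J(f)$.*

**Proof** We may pass to a subsequence along which $D_n(\delta_n)^2/h^2\to D<\infty$. Then $\pi_n\to\bar F^2/2$ in $L^2(0,1)$. Since $0\le\pi_n''\le M^2$ and $\pi_n(1)=\pi_n'(1)=0$, the convergence holds in $C^1[0,1]$, and the limit has a Lipschitz derivative. Hence $f$ has a version that is locally Lipschitz on $[0,1)$, and

$$f_n\,(K_h*f_n)=\pi_n''\to f^2-\bar Ff'\quad\text{weakly in }L^2(0,1).$$

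Define

$$H_n=1-\sqrt{2\pi_n},\qquad\psi_n=(F_n+\delta_n-H_n)/h,\qquad\xi_n=h\psi_n'=f_n-H_n'.$$

On compact subsets of $(0,1)$, $H_n'\to f$ and $h\psi_n\to0$ uniformly, while $\xi_n$ is bounded and tends weakly to zero. On such sets we also have

$$\pi_n-\tfrac12(\bar F_n-\delta_n)^2=h\psi_n\{\bar F+o(1)\}.$$

Thus $\psi_n$ is locally bounded in $L^2$. Along a further subsequence, $\psi_n^2dx$ converges vaguely to a measure $\nu$ on $(0,1)$. For $\chi\in C^1_c(0,1)$,

$$\int\chi\psi_n^2\xi_n=-\frac13\int\chi'\,(h\psi_n)\,\psi_n^2\to0 .$$

Hence $\int\chi\psi_n^2f_n\to\int\chi f\,d\nu$, and so $D\ge\int\bar F^2f\,d\nu$.

It remains to bound $\nu$ from below. Let $\chi\in C_c^\infty(0,1)$, and substitute $f_n=H_n'+\xi_n$ in $\int\chi^2f_n(K_h*f_n)$. The term without $\xi_n$ tends to $\int\chi^2f^2$. The cross terms are $\int\xi_n\chi^2(K_h*H_n')$ and $\int\xi_n\{K_h*(\chi^2H_n')\}$. Both tend to zero, since they pair $\xi_n$ with uniformly convergent functions. Therefore

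$$\int\chi^2\xi_n(K_h*\xi_n)\to-\int\chi^2\bar Ff'.$$

Put $z_n=\chi\psi_n$. Uniformly, $\chi\,(K_h*\xi_n)=K_h*(\chi\xi_n)+O(h)$ and $\chi\xi_n=hz_n'+o(1)$. Up to $o(1)$, the left side above is thus

$$h^2\int z_n'(K_h*z_n')=\frac1{2\pi}\int(h\omega)^2\hat K(h\omega)|\hat z_n(\omega)|^2d\omega,$$

which lies between $-\kappa_-\|z_n\|^2$ and $\kappa_+\|z_n\|^2$. Since $\|z_n\|^2\to\int\chi^2d\nu$ and $\chi$ is arbitrary,

$$-\kappa_-\nu\le-\bar Ff'\,dx\le\kappa_+\nu$$

as measures. The absolutely continuous part of $\nu$ therefore has density at least $\bar F\{(f')^-/\kappa_++(f')^+/\kappa_-\}$. This gives $D\ge J(f)$. □

We shall need the following expansion. If $g$ ranges over a bounded subset of $C^2[0,1]$, then uniformly in $x\in[0,1]$,

$$\int(t-x)^+g\,(K_h*g)\,dt=\int(t-x)^+g^2dt-\tfrac3{16}h\,g(1)^2(1-x)+O(h^2).\tag{9}$$

Indeed, $K_h*g-g=O(h^2)$ on $[h,1-h]$, and $(t-x)^+\le h$ on $[0,h]$. On $[1-h,1]$ we have $(t-x)^+=1-x+O(h)$ and $(K_h*g-g)(t)=-g(1)\int_{(1-t)/h}^1K+O(h)$. Finally, $\int_0^1yK(y)dy=3/16$.

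**Lemma 4** *Let $f\in C^\infty[0,1]$ be a positive density with*

$$-\bar Ff'=\tfrac12(\kappa_+A_+^2-\kappa_-A_-^2),$$

*where $A_\pm\in C_c^\infty(0,1)$ have disjoint supports and $\omega_\pm|A_\pm|\le\vartheta f$ for some $\vartheta<1$. For every $\varepsilon>0$ there are, for all large $n$, densities $f_n\in C^\infty[0,1]$ and bandwidths $h=\sigma(f_n)b_n\{1+O(b_n^2)\}$ such that $\|F_n-F\|_\infty\to0$, $|f_n-f|\le\vartheta f+o(1)$ uniformly, and*

$$\limsup D_n(0)/h\le J(f)^{1/2}+\varepsilon .$$

**Proof** Let $\Psi\in C_c^\infty(0,1)$, to be chosen below. Put $g_n=f+\sigma(f)b_n\Psi'$ and $h=\sigma(g_n)b_n$, so that $h=\sigma(f)b_n+O(b_n^2)$. Define

$$S_n(x)=\sum_\pm A_\pm(x)\sin(\omega_\pm x/h),\qquad f_n=g_n+hS_n'.$$

Integration by parts shows that the first two moments of $f_n$ and $g_n$ differ by $O(h^2)$. All the assertions except the last one follow.

Consider one of the pairs $(A,\omega)=(A_\pm,\omega_\pm)$. Its contribution to $hS_n'$ is $\omega A\cos(\omega x/h)+hA'\sin(\omega x/h)$. By Taylor's formula and the symmetry of $K$, the convolution of this function with $K_h$ is

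$$\hat K(\omega)\,\omega A\cos(\omega x/h)+c_\omega hA'\sin(\omega x/h)+O(h^2),$$

where $c_\omega$ is a real constant. For small $h$ the two pairs do not interact, and $K_h*g_n=g_n+O(h^2)$ on their supports. Multiplying out,

$$f_n(K_h*f_n)=g_n(K_h*g_n)+\tfrac12(\kappa_+A_+^2-\kappa_-A_-^2)+P_n+O(h^2).$$

Here $P_n$ is a finite sum of sines and cosines of frequencies $\omega_\pm/h$ and $2\omega_\pm/h$, whose coefficients are compactly supported in $(0,1)$ and bounded in $C^2$. Two integrations by parts give $\int(t-x)^+P_n(t)dt=O(h^2)$ uniformly in $x$.

Now use (9), together with

$$\int_0^1(t-x)^+(f^2-\bar Ff')\,dt=\tfrac12\bar F^2(x),\qquad\bar F_n=\bar F-h(\Psi+S_n)+O(h^2).$$

We obtain, uniformly on $[0,1]$,

$$\frac{\pi_n-\bar F_n^2/2}{h}=\bar FS_n+V+O(h),$$

where

$$V(x)=\mathcal A\Psi(x)-\tfrac3{16}f(1)^2(1-x),\qquad\mathcal A\Psi(x)=\bar F(x)\Psi(x)+2\int(t-x)^+f\Psi'\,dt.$$

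The functions $\sin^2$ and $\sin^2\cos$ have mean values $1/2$ and $0$. Hence

$$\int\bar F^2S_n^2f_n\to\frac12\int\bar F^2(A_+^2+A_-^2)f=J(f).$$

It follows that $\limsup D_n(0)/h\le J(f)^{1/2}+(2\|f\|_\infty)^{1/2}\|V\|$.

To make $\|V\|$ small, it suffices to show that $\mathcal A$ has dense range in $L^2(0,1)$. Let $z$ be orthogonal to the range, and put $W(t)=\int_0^t(t-x)z(x)dx$. Then $\int(\bar FW''\Psi+2fW\Psi')=0$ for all $\Psi$, that is, $\bar FW''=2(fW)'$. This linear differential equation is nonsingular on $[0,1)$, and $W(0)=W'(0)=0$. So $W=0$ and $z=0$. □

**Proof of Theorem 3** (i) By invariance we may take $f_n=1$ on $[0,1]$ and $h=b_n/\sqrt{12}$. By (9),

$$\pi_n(u)=R_0(u)-\frac{\sqrt3}{32}b_n(1-u)+O(b_n^2).\tag{10}$$

Hence $D_n(0)/b_n\to1/32$, and Lemma 2 proves (i). In particular, $t_{n,\alpha}/(nb_n^2)\to1/1024$.

(ii) Whenever Lemma 2 applies,

$$\{T_n/(nb_n^2)\}^{1/2}=D_n(0)/b_n+o_P(1).\tag{11}$$

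Take $h=\sigma(f_n)b_n$. By Lemma 3, $\liminf D_n(0)/b_n\ge\sigma(f)J(f)^{1/2}>1/32$. So the power tends to 1.

(iii) If $f$ satisfies the hypotheses of Lemma 4, choose $\varepsilon$ with $\sigma(f)\{J(f)^{1/2}+\varepsilon\}<1/32$. By (11), the power against the resulting sequence tends to 0.

In general, choose smooth functions $B_{\pm,k}$ with compact support in $\{x\in(0,1):\mp f'(x)>0\}$, such that $B_{\pm,k}^2\le(f')^\mp$ and $B_{\pm,k}^2\to(f')^\mp$ pointwise on $(0,1)$. Let $f^{(k)}$ be the function on $[0,1]$ with integral 1 and derivative $B_{-,k}^2-B_{+,k}^2$. Then $f^{(k)}\to f$ uniformly and $\Lambda(f^{(k)})\to\Lambda(f)<1$.

For large $k$ put $A_{\pm,k}=B_{\pm,k}(2\bar F^{(k)}/\kappa_\pm)^{1/2}$. Since $\kappa_\pm=\omega_\pm^2|\hat K(\omega_\pm)|$,

$$\omega_\pm^2A_{\pm,k}^2\le\frac{2\bar F^{(k)}(f')^\mp}{|\hat K(\omega_\pm)|}.$$

By (1) and compactness, there is a single $\vartheta<1$ with which $f^{(k)}$ satisfies the hypotheses of Lemma 4 for all large $k$. Each such $f^{(k)}$ is therefore the weak limit of a sequence against which the power tends to 0. These sequences eventually lie in $\mathcal C(M)$, with $M$ independent of $k$. Letting $k=k(n)\to\infty$ slowly enough gives the required $f_n$. □

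**Proof of Proposition 2** Under $H_0$, $T_n'/n\to0$ in probability, by Theorem 3 (i) and reflection. The difference $\hat L_n-\hat R_n$ is an affine function of $\hat Q_n$, and $L_0(u)-R_0(u)=u-1/2$. Hence

$$\frac{2T_n'}n\ge\inf_{a,d\in\mathbb R}\int_0^1\{a+d\hat Q_n(u)-u\}^2du .$$

Under $f_n$, $\hat Q_n$ converges uniformly in probability to the quantile function $Q$ of $f$, which is not constant. So the right side converges to the same expression with $Q$ in place of $\hat Q_n$. This limit is positive because $Q$ is not affine.

By (10) and Lemma 2, $T_n''=o_P(nb_n^2)$ under $H_0$. Under $f_n$, Lemma 2 gives

$$\{T_n''/(nb_n^2)\}^{1/2}=D_n(\sqrt3\,b_n/32)/b_n+o_P(1).$$

By Lemma 3, the lower limit of the first term on the right is at least $\sigma(f)J(f)^{1/2}$, which is positive because $f$ is not constant. □
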